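# Memoryless Lipschitz Feedback Gives Compass-Free Unicycles Exponential but Not Uniform Consensus over All Uniformly Rooted Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Tan, Su and Mareels obtained uniform global consensus of unicycle robots on undirected switching networks with a known connectivity window. This paper determines what survives when the links are directed and the window is unknown. The protocols considered are memoryless, use only a common clock and relative poses, do not depend on the number of robots, and are locally bounded and locally Lipschitz uniformly in time. No such protocol, however it depends on time, keeps the positions bounded and achieves consensus uniformly in the initial time on every uniformly rooted network. Only uniformity is obstructed: an explicit protocol in the class achieves global exponential consensus on every such network, with a constant that grows arbitrarily slowly with the initial time. Uniformity is recovered if the window is known, or the links are undirected, or each robot knows its own heading.

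## I. Introduction

Single integrators reach consensus on any switching digraph whose links contain a spanning tree in each time window of some fixed length [2], [3]. One memoryless law serves every window length and every number of agents, and the convergence is uniform in the initial time. The reason is that the convex hull of the agents never grows.

A unicycle cannot move sideways, so this argument is lost. Lin, Francis and Maggiore [4] and Roza, Maggiore and Scardovi [5] achieved rendezvous from relative measurements on fixed digraphs. Pose consensus on switching digraphs was studied for fully actuated bodies in [6].

The closest work is that of Lee, Tan, Su and Mareels [1]. Using a new invariance principle, they proved consensus of unicycle positions and headings without a dwell time. They emphasize that their attractivity is *uniform* in the initial time. Their setting has three further features: the links are undirected, a bound on the window is known, and each robot knows its own heading. Their law in fact depends only on relative poses.

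This paper asks whether all three features can be removed. Earlier negative results do not answer the question. Brockett's condition [7] concerns time-invariant feedback, and a clock circumvents it. Scardovi and Sepulchre [8] showed by simulation that particular static couplings of linear agents fail on switching digraphs. Tuna [9] proved nonexistence results for constant linear gains. Here, one has to exclude nonlinear laws with arbitrary time dependence and arbitrarily slow convergence, so linearization is of no use.

The approach is to let a hypothetical protocol define its own convex sets, with its pursuit paths as segments. A related phenomenon was found by Monti and Rickly [10]: in the Heisenberg group, three points not on one geodesic have the whole group as their geodesic hull. In the present problem the paths are chosen by the designer, so no formula for them is available.

The contributions are the following. The first two concern memoryless laws that use a clock and relative poses, are the same for every number of robots, and satisfy local bounds and Lipschitz conditions uniformly in time.

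1. No such law achieves uniform consensus, with bounded positions, on all uniformly rooted switching digraphs (Theorem 1).
2. One such law achieves global exponential consensus on all of them. Its dependence on the initial time can be bounded by any prescribed function that increases to infinity (Theorem 2). By Theorem 1, this is optimal.
3. Any one of the three features of [1] restores uniformity (Proposition 1). The controller of [1] itself is unstable on a directed network of three robots (Proposition 2).

Section II formulates the problem. Section III proves the obstruction, Section IV gives the controllers, and Section V concludes. The lemmas are proved in the Appendix.

**Notations**

1. $|\cdot|$ is the Euclidean norm and $R_\theta$ is the planar rotation by $\theta$. Also $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=R_{\pi/2}e(\theta)$.
2. $G=\mathbb R^2\times\mathbb R$ is the group of poses $g=(z,\theta)$. Its product is $gg'=g+Q(g)g'$, where $Q(g)=\operatorname{diag}(R_\theta,1)$, and its identity is $0$. Left translations are Euclidean isometries.
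3. The body velocity of a curve $x$ is $Q(x)^{\mathsf T}\dot x$. The curve through $0$ with constant body velocity $Y$ is $\exp(sY)$. The derivative of $g\mapsto aga^{-1}$ at $0$ is $\mathrm{Ad}_a$.
4. $\Pi=\mathbb R^2\times\{0\}$ is the subgroup of translations. The element $\sigma=(0,2\pi)$ commutes with all of $G$.
5. $B(r)$ is the closed ball of radius $r$ about $0$, and $B_L(r)=B(r)\cap L$.
6. $\liminf K_m=\{x:\operatorname{dist}(x,K_m)\to0\}$ is the lower limit of a sequence of sets.

## II. Preliminaries

### A. Robots, Networks and Protocols

Consider $N\ge2$ robots with poses $g_i=(z_i,\theta_i)\in G$ and dynamics

$$\dot z_i=v_i\,e(\theta_i),\qquad \dot\theta_i=w_i. \tag{1}$$

As in [1], headings are real numbers, so the topology of the circle plays no role. The *disagreement* is $D=\max_{i,j}|g_i-g_j|$.

A switching signal is a piecewise constant, right-continuous digraph on $\{1,\dots,N\}$. A link $j\to i$ makes $j$ a neighbor of $i$. The following is the directed form of the connectivity condition of [1].

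**Assumption 1.** There exist $T\ge\tau>0$ such that, for every $t\ge0$, the union of the graphs that are active for a total time of at least $\tau$ in $[t,t+T)$ contains a directed spanning tree.

Such a signal is called *uniformly rooted*, with *window* $T$. It is called *simple* if it also has a positive dwell time and at most one link at each instant.

**Definition 1.** A *relative protocol* is a sequence of maps $k_d:\mathbb R_{\ge0}\times G^d\to\mathbb R^2$, $d=0,1,\dots$. A robot $i$ whose current neighbors are $j_1<\dots<j_d$ applies

$$(v_i,w_i)=k_d\big(t,\ g_i^{-1}g_{j_1},\dots,g_i^{-1}g_{j_d}\big).$$

Here $g_i^{-1}g_j=(R_{-\theta_i}(z_j-z_i),\ \theta_j-\theta_i)$ is the pose of robot $j$ in the frame of robot $i$. Regularity is needed for only two of the maps.

**Assumption 2.** The maps $k_0$ and $k_1$ are measurable in $t$, and $k_0$ is bounded. On each ball $B(r)$, the map $k_1(t,\cdot)$ is bounded and Lipschitz, with constants independent of $t$.

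### B. Stability Concept

**Definition 2.** A controller achieves *uniform consensus* under a given signal if the following hold.

1. Every solution is forward complete and has bounded positions.
2. For each $r>0$ there is a bounded function $\beta_r$, tending to zero at infinity, such that $\max_i|g_i(s)|\le r$ implies
$$D(t)\le\beta_r(t-s),\qquad t\ge s\ge0. \tag{2}$$

This is implied by the uniform global boundedness and uniform global attractivity established in [1]. The function $\beta_r$ may depend on the signal, and no rate is prescribed. A relative protocol commutes with left translations, so for such a protocol (2) holds whenever $D(s)\le r$.

The following fact about single integrators is standard; see [2], [11].

**Lemma 1.** Under Assumption 1, let $\dot y_i=\sum_{j\to i}(y_j-y_i)$ with $y_i\in\mathbb R$. The interval $[\min_i y_i,\max_i y_i]$ never grows. Over any time interval of length $T_*=N^2T$, its length is multiplied by at most $\rho=\rho(N,\tau,T)\in(0,1)$.

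## III. An Obstruction to Uniform Consensus

### A. Main Result

**Theorem 1.** For every relative protocol satisfying Assumption 2, there exist a number $N$ and a simple signal on $N$ robots under which the protocol does not achieve uniform consensus.

**Remark 1.** The cause is the nonholonomic constraint. A robot able to move sideways could use the body velocity $\sum_{j\to i}g_i^{-1}g_j$. This gives $\dot g_i=\sum_{j\to i}(g_j-g_i)$, to which Lemma 1 applies.

**Remark 2.** The number $N$ depends on the protocol, and the proof does not estimate it. The theorem does not cover laws that are tuned to $N$, have internal states, or violate Assumption 2. Nor does it exclude consensus with unbounded positions.

*For the rest of this section, suppose that a protocol satisfying Assumption 2 achieves uniform consensus under every simple signal.* A contradiction will be derived.

### B. A Recurrent Limiting System

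Let $\gamma=(z_\gamma,\theta_\gamma)$ be the motion of a robot without neighbors, with $\gamma(0)=0$. Applying Definition 2 to two robots with the constant link $1\to2$ shows that $z_\gamma$ is bounded.

Write $g_i=x_i\gamma$. A robot without neighbors has constant $x_i$. A robot whose only neighbor is $j$ obeys

$$\dot x_i=Q(x_i)\,f(t,x_i^{-1}x_j), \tag{3}$$

where

$$f(t,g)=\mathrm{Ad}_{\gamma}\,\iota\big(k_1(t,\gamma^{-1}g\gamma)-k_0(t)\big),\qquad \iota(v,w)=(v,0,w).$$

Conjugation by $\gamma^{\pm1}$ is Lipschitz with constant $1+|z_\gamma|$. Hence $f$ is locally bounded and locally Lipschitz, uniformly in $t$. For the same reason, the disagreements of $(x_i)$ and $(g_i)$ are within a constant factor of each other.

For $a=(z,\theta)$, put $\nu_a=(e^\perp(\theta),\,e(\theta)^{\mathsf T}z)$. Direct computation gives $\nu_a^{\mathsf T}\mathrm{Ad}_a\xi=\xi_2$. With $\nu(t)=\nu_{\gamma(t)}$, the nonholonomic constraint therefore reads

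$$\nu(t)^{\mathsf T}f(t,g)=0\quad\text{for all }t,g. \tag{4}$$

The function $\nu$ is bounded and Lipschitz, and its first two components form a unit vector.

Let $P_{t_1t_2}(x,y)$ be the value at $t_2\ge t_1$ of the solution of (3) with $x_i(t_1)=x$ and $x_j\equiv y$. This operation is called a *pursuit* of $y$. It is continuous in all its arguments and commutes with left translations.

As in [1], uniformity is exploited through limiting equations [12].

**Lemma 2.** The pair $(f,\nu)$ can be replaced by a pair with the regularity properties above that satisfies (4) and the following.

(a) Under every simple signal, the solutions of (3) starting at time $0$ are forward complete. Their disagreement is bounded and tends to zero, uniformly over initial states of bounded disagreement.

(b) For each $\varepsilon>0$ there is an unbounded set of times $s$, with bounded gaps, such that
$$|\nu(s+t_1)-\nu(t_1)|<\varepsilon,\qquad |P_{s+t_1,s+t_2}(x,y)-P_{t_1t_2}(x,y)|<\varepsilon$$
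whenever $0\le t_1\le t_2\le1/\varepsilon$ and $x,y\in B(1/\varepsilon)$.

(c) For each $t$, either $f(t,\cdot)=0$, or $t>0$ and every pursuit path defined near $t$ is differentiable at $t$ and satisfies (3) there.

From now on, $f$, $\nu$ and $P$ refer to this pair. Let $\mathcal V$ be the closure of $\nu(\mathbb R_{\ge0})$. The next lemma says that a pursuer cannot be trapped.

**Lemma 3.** Let $U\subset\mathcal V$ be nonempty and relatively open, let $Z\subset G$ be nonempty and closed, and let $y\in G$. If $P_{t_1t_2}(Z,y)\subset Z$ whenever $\nu([t_1,t_2])\subset U$, then $y\in Z$.

### C. Convex Sets Defined by the Protocol

**Definition 3.** A closed set $K\subset G$ is *$P$-convex* if $P_{t_1t_2}(x,y)\in K$ for all $x,y\in K$ and $0\le t_1\le t_2$. The smallest $P$-convex set containing $A$ is denoted by $\operatorname{co}A$.

By continuity, $\operatorname{co}A$ is the closure of the set of points obtained from $A$ by finitely many pursuits. Intersections, left translates and lower limits of $P$-convex sets are $P$-convex. Every $P$-convex set is connected, because $P_{0t}(x,y)\to y$ by Lemma 2(a).

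In the next two lemmas, $L$ denotes $G$. It may also denote $\Pi$ if $\Pi$ is $P$-convex.

**Lemma 4.** There is $C>0$ such that, for all $r>0$ and $a\in L$, some point of $aB_L(r+C)$ is at distance at least $1$ from $\operatorname{co}B_L(r)$. In particular, no lower limit of left translates of $\operatorname{co}B(r)$ contains a ball of radius $r+C$.

This is the only place where many robots are used. If the hull were larger, a finite team could rebuild a copy of its own configuration forever.

**Lemma 5.** Let $K\subset L$ be $P$-convex. Suppose a closed ball of $L$ contained in $K$ has a boundary point $x\notin\operatorname{int}_LK$, with inner unit normal $n$. Then $p=Q(x)^{\mathsf T}n$ satisfies

$$p^{\mathsf T}f(t,g)\ge0\quad\text{for all }t\ge0,\ g\in x^{-1}K. \tag{5}$$

Such a vector $p$ is called a *normal* of $K$. If the ball has radius $r$, then (5) holds in particular for all $g\in L$ with $|g-rp|\le r$.

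**Lemma 6.** Let $K$ be compact and $P$-convex, with $0\in\operatorname{int}K$. For each $\nu_0\in\mathcal V$, the normals of $K$ that are not parallel to $\nu_0$ positively span $\mathbb R^3$.

### D. Proof of Theorem 1

Let $H$ be the intersection of all $P$-convex sets that have $0$ in their interior. It is $P$-convex, hence connected. If $K$ is $P$-convex and $x\in\operatorname{int}K$, then $H\subset x^{-1}K$. Since right translations are open maps,

$$(\operatorname{int}K)\,H\subset\operatorname{int}K. \tag{6}$$

The contradiction is reached in four steps.

- Step 1 shows that $\Pi$ is not $P$-convex.
- Step 2 shows that $H\cap\Pi=\{0\}$.
- Step 3 shows that $H\subset\Pi$.
- Step 4 shows that $H\ne\{0\}$.

#### Step 1 – The plane $\Pi$ is not $P$-convex

Suppose it is. Then $f(t,\Pi)\subset\Pi$ by Lemma 2(c). Let $\mathcal N$ be the compact set of unit vectors $p\in\Pi$ such that

$$p^{\mathsf T}f(t,g)\ge0\quad\text{for all }t\text{ and all }g\in\Pi\text{ with }p^{\mathsf T}g\ge0.$$

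Fix a unit vector $v\in\Pi$ and $r>1$, and let $K=\operatorname{co}B_\Pi(r)$. For $0\le s\le1$, let $E_s$ be the disc with center $srv$ and radius $r-1+s(C+1)$. Then $E_0\subset\operatorname{int}_\Pi K$, while $E_1\not\subset K$ by Lemma 4.

Let $s_*$ be the first value for which $E_s$ contains a point $x\notin\operatorname{int}_\Pi K$. Then $E_{s_*}\subset K$, and $x$ lies on its boundary. The function $|x-srv|-(r-1)-s(C+1)$ is positive before $s_*$ and zero at $s_*$. Differentiating shows that the inner normal $p$ at $x$ satisfies $p^{\mathsf T}v\le(C+1)/r$.

Apply Lemma 5 and let $r\to\infty$ along a subsequence. This gives $p\in\mathcal N$ with $p^{\mathsf T}v\le0$. Since $v$ was arbitrary, separation yields

$$\sum_i c_ip_i=0,\qquad p_i\in\mathcal N,\quad c_i>0.$$

For $\nu\in\mathcal V$, let $\nu^\perp=(-\nu_2,\nu_1,0)$. By (4), $f(t,g)$ is a multiple of $\nu(t)^\perp$ for $g\in\Pi$.

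If $p_1^{\mathsf T}\nu^\perp=0$ on all of $\mathcal V$, then pursuits in $\Pi$ conserve $p_1^{\mathsf T}x$. This contradicts Lemma 3.

Otherwise, two of the numbers $p_i^{\mathsf T}\nu^\perp$ and $p_j^{\mathsf T}\nu^\perp$ have strictly opposite signs on a nonempty open set $U\subset\mathcal V$. Choose $y\in\Pi\setminus\{0\}$ with $p_i^{\mathsf T}y\ge0$ and $p_j^{\mathsf T}y\ge0$. Then $f(t,y)=0$ whenever $\nu(t)\in U$. This contradicts Lemma 3 with $Z=\{0\}$.

#### Step 2 – The set $H$ contains no nonzero translation

Suppose $(u,0)\in H$ with $u\ne0$, and let $K=\operatorname{co}B(|u|+1)$. Fix $a\in\mathbb R^2$. For large $m$, let $\theta_m\to0$ be the angle from $u$ to $mu+a$, and put

$$l_m=\lfloor|mu+a|/|u|\rfloor,\qquad z_m=mu+a-l_mR_{\theta_m}u.$$

Then $|z_m|\le|u|$, so $(z_m,\theta_m)\in\operatorname{int}K$. By (6),

$$(mu+a,\theta_m)=(z_m,\theta_m)(u,0)^{l_m}\in K.$$

Thus $K^*=\liminf\,(-mu,0)K$ contains $\Pi$, and hence $\operatorname{co}\Pi$.

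The set $\operatorname{co}\Pi$ is connected and invariant under left translation by $\Pi$. It therefore equals $\mathbb R^2\times I$ for an interval $I\ni0$, and $I\neq\{0\}$ by Step 1. For $s\in I$, the inclusion $(0,s)\Pi\subset\operatorname{co}\Pi$ gives $s+I\subset I$. Hence $I$ contains a half-line, and $K^*$ contains a half-space. This contradicts Lemma 4.

#### Step 3 – The set $H$ contains no rotation

Suppose $H\not\subset\Pi$. By connectedness, $H$ contains an element $h$ whose angle $\theta_h$ is an irrational multiple of $\pi$. This element lies on a one-parameter subgroup $\exp(sY)=(c-R_sc,\ s)$ for some $c\in\mathbb R^2$. Define

$$\kappa(z,\theta)=z+R_\theta c,\qquad d(g)=\kappa(g)-c.$$

The fibers of $\kappa$ are the curves $x\exp(\mathbb RY)$. For $x=(z,\theta)$, one has $\kappa(xg)=\kappa(x)+R_\theta d(g)$. Let $\ell$ be the derivative of $d$ at $0$, so that $\ker\ell=\mathbb RY$.

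Fix $r>0$. Let $K$ be the hull of a ball $B(r')$ whose interior contains $\{|\kappa|\le r+1,\ |\theta|\le|\theta_h|\}$. By (6), $K$ contains $\{|\kappa|\le r+1,\ \theta\theta_h\ge0\}$. Put $K^*=\liminf\sigma^{-m\operatorname{sgn}\theta_h}K$. This set contains $\{|\kappa|\le r+1\}$ and satisfies $\sigma K^*=K^*$. By Lemma 4, it is not all of $G$.

The open set $\operatorname{int}K^*$ is preserved under right multiplication by $h$ and by $\sigma^{\pm1}$. These elements generate a dense subsemigroup of $\exp(\mathbb RY)$. Therefore $\operatorname{int}K^*=\kappa^{-1}(O)$, where $O\ne\mathbb R^2$ is open and contains a closed disc of radius $r$.

Slide this disc until it first touches the complement of $O$, at a point $b$ with inner normal $n$. The preimage of the disc under $\kappa$ lies in $K^*$ and has a smooth boundary. Lemma 5 therefore applies at every $x=(z,\theta)\in\kappa^{-1}(b)$. With $q=R_{-\theta}n$, it gives

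$$q^{\mathsf T}\ell f(t,g)\ge0\quad\text{whenever }|d(g)-rq|\le r.$$

Every unit vector $q$ occurs, and $r$ is arbitrary. By continuity, the inequality holds whenever $q^{\mathsf T}d(g)\ge0$. Consequently,

$$\ell f(t,g)\in\mathbb R_{\ge0}\,d(g)\quad\text{for all }t,g. \tag{7}$$

Suppose first that $U=\{\nu\in\mathcal V:\nu^{\mathsf T}Y\ne0\}$ is nonempty, and let $y=\exp Y$. Since $d(y)=0$, (7) gives $f(t,y)\in\mathbb RY$. By (4), $f(t,y)=0$ whenever $\nu(t)\in U$. This contradicts Lemma 3.

Otherwise, $\nu(t)^{\mathsf T}=\mu(t)^{\mathsf T}\ell$ for some $\mu(t)\ne0$. By (4) and (7), $\ell f(t,g)=0$ on the dense set where $\mu(t)^{\mathsf T}d(g)\ne0$, and hence everywhere. Every pursuit then conserves $\kappa(x)$, again contradicting Lemma 3.

#### Step 4 – The set $H$ is not trivial

Suppose $H=\{0\}$. By compactness, finitely many of the sets defining $H$ have an intersection $K$ that misses the unit sphere. Since $K$ is connected, it is compact. Thus Lemma 6 applies.

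We claim that there are a nonempty open set $U\subset\mathcal V$ and linearly independent normals $p_1,\dots,p_m$ of $K$, with $m\in\{2,3\}$, such that

$$\nu=\sum_{i=1}^mc_i(\nu)p_i,\qquad c_i(\nu)>0,\qquad\text{for all }\nu\in U. \tag{8}$$

If some nonempty open subset of $\mathcal V$ lies on one ray, the claim follows from Lemma 6 and Carathéodory's theorem for cones.

Otherwise, fix finitely many normals that positively span $\mathbb R^3$. The closed cones generated by their independent subsets cover $\mathcal V$. Choose a minimal subset whose cone contains a nonempty open subset of $\mathcal V$. This subset has at least two elements. The proper faces of its cone meet $\mathcal V$ in closed nowhere dense sets, and removing them gives $U$. This proves the claim.

By (4) and (8), if $\nu(t)\in U$ and $p_i^{\mathsf T}f(t,g)\ge0$ for all $i$, then all these numbers vanish. Choose $w$ with $p_i^{\mathsf T}w>0$ for all $i$, and let $y=\varepsilon w$ with $\varepsilon>0$ small.

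If $m=3$, then (5) gives $f(t,y)=0$ whenever $\nu(t)\in U$. This contradicts Lemma 3.

If $m=2$, let $Y\ne0$ be orthogonal to $p_1$ and $p_2$. Choose normals $p_\pm$ with $\pm p_\pm^{\mathsf T}Y<0$. Choose $\Lambda>0$ so large that $p_\pm^{\mathsf T}(w\mp\Lambda Y)>0$. Consider the arc

$$Z=\{\exp(\varepsilon sY):|s|\le\Lambda\}.$$

For $x\in Z$, the relative pose is $g=x^{-1}y=\varepsilon(w-sY)+O(\varepsilon^2)$. For small $\varepsilon$, therefore, $y\notin Z$, and (5) holds for $p_1$ and $p_2$ along the whole arc. Thus $f(t,g)=\alpha(t,s)Y$ whenever $\nu(t)\in U$.

At the endpoints, (5) also holds for $p_\pm$, which gives $\alpha(t,\Lambda)\le0\le\alpha(t,-\Lambda)$. Hence pursuit of $y$ leaves $Z$ invariant while $\nu(t)\in U$. This contradicts Lemma 3.

Steps 2–4 are incompatible, and Theorem 1 follows. ∎

## IV. Controllers That Reach the Limit

### A. Controller Design

Fix a nondecreasing unbounded function $\varphi:\mathbb R_{\ge0}\to[1,\infty)$. Choose integers $1=q_1<q_2<\cdots$, each dividing the next, with $\varphi(q_m-1)\ge e^m$ for $m\ge2$. For $l\ge1$, put

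$$m_l=\max\{m:q_m\text{ divides }l\}.$$

Time is divided into consecutive cycles. In cycle $l$, a reference heading $\vartheta$ pauses at $0$ for time $m_l$ and then turns linearly to $\pi/2$ in unit time. It pauses there for time $m_l$ and turns back in unit time. Let $\chi=1$ during pauses and $\chi=0$ during turns. The controller is

$$v_i=\chi(t)\sum_{j\to i}e(\theta_i)^{\mathsf T}(z_j-z_i),\qquad w_i=\dot\vartheta(t)+\sum_{j\to i}(\theta_j-\theta_i). \tag{9}$$

It is a relative protocol satisfying Assumption 2, and it does not depend on $N$, $\tau$ or $T$.

**Theorem 2.** For all $N,\tau,T$ there are $C,b>0$ with the following property. Under every signal satisfying Assumption 1 with these constants, all solutions of (1), (9) are forward complete and bounded, and

$$D(t)\le C\,\varphi(s)\,e^{CD(s)}\,e^{-b(t-s)}D(s),\qquad t\ge s\ge0. \tag{10}$$

**Remark 3.** By Theorem 1, no relative protocol satisfying Assumption 2 has this property with a bounded $\varphi$. The dependence on the initial time can thus be made arbitrarily weak, but it cannot be removed.

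**Remark 4.** The pattern of pauses and turns comes from [1]. The use of an invariant coordinate box in place of the convex hull is as in [13]. In (9), the robots drive only along two perpendicular axes, and pauses of every length recur with positive frequency.

### B. Proof of Theorem 2

Below, $C$ denotes constants that depend only on $N,\tau,T$ and the sequence $(q_m)$. The heading equations are affine. Given the headings, the position equations are linear with bounded coefficients. Hence all solutions are forward complete.

#### Step 1 – Headings

Lemma 1 applies to the variables $\theta_i-\vartheta$, so they have a common limit. After a rotation of the plane, this limit is zero. Thus $|\theta_i(t)-\vartheta(t)|\le C\rho^{(t-s)/T_*}D(s)$.

#### Step 2 – Positions

Let $V(z)$ be the sum of the two side lengths of the smallest coordinate box containing $z_1,\dots,z_N$. This is a norm on positions modulo common translations. Write

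$$\dot z_i=\chi\,e(\vartheta)e(\vartheta)^{\mathsf T}\sum_{j\to i}(z_j-z_i)+\Delta_i. \tag{11}$$

By Step 1, $V(\Delta)\le\delta(t)V(z)$ for a function $\delta$ with $\int_s^\infty\delta\le CD(s)$.

Without $\Delta$, each pause runs the system of Lemma 1 in one coordinate and freezes the other. Then $V$ never increases. It is multiplied by at most $\rho$ over every cycle with $m_l\ge T_*$. Call these cycles *long*.

Now include $\Delta$, and let $\eta$ be the integral of $\delta$ over a time interval. By variation of constants and Gronwall's inequality, $V$ is multiplied by at most $e^\eta$ over that interval. Over a long cycle, the factor is at most $\rho+e^\eta-1\le\rho e^{\eta/\rho}$. If $[s,t]$ contains $M$ complete long cycles, it follows that

$$V(z(t))\le\rho^Me^{CD(s)}V(z(s)). \tag{12}$$

#### Step 3 – Counting long cycles

Let $s$ and $t$ lie in cycles $l_1$ and $l_2$, and put $\mu(t)=\#\{m:q_m\le t+1\}$. Since $l_2\le t+1$ and $\sum_m1/q_m\le2$,

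$$\sum_{l=l_1}^{l_2}m_l\le\sum_{m\le\mu(t)}\Big(1+\frac{l_2-l_1}{q_m}\Big)\le\mu(t)+2(l_2-l_1).$$

Cycle $l$ has length $2m_l+2$, so $t-s\le6(l_2-l_1)+2\mu(t)+2$. Also $M\ge(l_2-l_1)/q_{\lceil T_*\rceil}-2$. For a sufficiently small $b\in(0,1/4]$, these bounds give

$$\rho^M\le Ce^{\mu(t)}e^{-2b(t-s)}.$$

By the choice of the $q_m$, one has $\mu(t)\le\mu(s)+1+\log_2(1+t-s)$ and $e^{\mu(s)}\le e\,\varphi(s)$. Hence $\rho^M\le C\varphi(s)e^{-b(t-s)}$.

Together with (12) and Step 1, this proves (10). The speeds $v_i$ are then integrable and $\vartheta$ is bounded, so all solutions are bounded. ∎

### C. Recovering Uniformity

**Proposition 1.** Under Assumption 1, uniform consensus is achieved by a periodic memoryless law, smooth in the states and independent of $N$, in each of the following cases.

(a) An upper bound on $T$ is known. Only relative poses are used.

(b) All graphs are undirected. Only relative poses are used, and $T$ is unknown.

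(c) Each robot also knows its own heading $\theta_i$. The window $T$ is unknown.

*Proof.* (a) Use (9) with all $m_l$ equal to one integer $m\ge T$. Without $\Delta$, each coordinate in (11) follows a uniformly rooted signal whose window is two cycles long. By Lemma 1, $V$ contracts over every interval of a certain fixed length. The argument for (12) then gives a bound that is uniform in $s$.

(b) Use (9) with $\chi\equiv1$ and $\vartheta(t)=\sin t$. Without $\Delta$, (11) is $\dot z=-A(t)z$ with $A$ bounded, symmetric and positive semidefinite.

For each unit vector $u$, the periodic function $e(\sin t)^{\mathsf T}u$ has finitely many zeros per period. By compactness, the integral of its square over any subset of measure $\tau$ of a window is bounded below by a positive constant, uniformly in $u$. Summing over a spanning tree gives $\int_t^{t+T}A\succeq\varepsilon I$ on the orthogonal complement of the consensus subspace.

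For a bounded positive semidefinite $A$, this persistent excitation condition implies uniform exponential stability [14]. The argument for (12) now applies, with $V$ the Euclidean distance to the consensus subspace.

(c) The construction follows the transverse function idea of Morin and Samson [15]. Write $e_i=e(\theta_i)$ and $a(t)=(2+\cos t)^{-1}-\sin t$, and put

$$\xi_i=z_i+a(t)e_i+\theta_i\sin t\;e_i^\perp,\qquad U_i=\sum_{j\to i}(\xi_j-\xi_i).$$

Apply

$$w_i=(2+\cos t)\big(U_i^{\mathsf T}e_i^\perp-\theta_i\cos t\big),\qquad v_i=U_i^{\mathsf T}e_i-\dot a+\theta_iw_i\sin t.$$

These inputs depend only on $t$, $\theta_i$ and relative poses. Differentiation gives exactly $\dot\xi_i=U_i$. By Lemma 1, the $\xi_i$ stay bounded and reach consensus uniformly and exponentially.

Each heading obeys $\dot\theta_i=-(2+\cos t)\cos t\;\theta_i$ plus an exponentially decaying input. The coefficient has mean $-1/2$, so $\theta_i\to0$ uniformly and exponentially. The definition of $\xi_i$ gives the same conclusion for $z_i-z_j$. ∎

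### D. An Example with Three Robots

With unit link weights, the controller of [1] is

$$v_i=k_v\sum_{j\to i}e(\theta_i)^{\mathsf T}(z_j-z_i),\qquad w_i=\dot\vartheta(t)+k_w\sum_{j\to i}(\theta_j-\theta_i), \tag{13}$$

where $\vartheta$ is periodic, Lipschitz and nonconstant. Unlike (9), it drives while turning.

**Proposition 2.** For any such $\vartheta$ and any $k_v,k_w,T>0$, there is a periodic directed signal on three robots, uniformly rooted with window $T$, under which consensus is unstable for (1), (13).

*Proof.* Linearize about the common motion with heading $\vartheta$. The positions decouple from the headings. Put $M_a=e(a)e(a)^{\mathsf T}$.

Activate one link briefly near a phase where $\vartheta=a$, and repeat this over many periods. The position of the pursuer relative to its neighbor is then multiplied by a matrix arbitrarily close to $I-M_a$. Alternating between two nearby values of $a$ brings the pursuer arbitrarily close to its neighbor.

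Choose values $a_1<a_2<a_3$ of $\vartheta$ with $a_3-a_1<\pi/2$, and keep robot 1 at the origin. Use the following schedule.

1. Bring robot 3 to robot 2.
2. Let robot 3 pursue robot 1 at heading $a_2$.
3. Let robot 3 pursue robot 2 at heading $a_1$, and then at heading $a_3$.
4. Bring robot 2 to robot 3.

In the limit, this schedule maps $(z_2,z_3)$ to $(Wz_2,Wz_2)$, where

$$W=I-(I-M_{a_3})(I-M_{a_1})M_{a_2}.$$

The matrix $W$ has the eigenvalue

$$1+\sin(a_3-a_2)\cos(a_3-a_1)\sin(a_2-a_1)>1.$$

A sufficiently accurate finite schedule therefore has an eigenvalue outside the unit disc. This persists when the graph $\{1\to2,\ 1\to3\}$ is inserted for very short intervals spaced less than $T/2$ apart. Repeating the resulting schedule gives the required signal. ∎

## V. Conclusion

Each of the three structural hypotheses of [1] is by itself enough for uniform consensus of unicycles. When all three are removed, a memoryless law still achieves global exponential consensus. However, no relative protocol satisfying Assumption 2 achieves uniform consensus with bounded positions on all uniformly rooted networks, although the loss of uniformity can be made arbitrarily slow. It remains open whether Theorem 1 holds with an absolute bound on the number of robots, and whether it extends to feedback that is discontinuous in the state.

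## Appendix: Proofs of Technical Lemmas

### A. Proof of Lemma 1

The transition matrices are stochastic, which gives the first assertion. Let $\mathcal L$ be the Laplacian. Since $NI-\mathcal L$ is entrywise nonnegative, the transition matrix over one window dominates $e^{-NT}\big(I+\int(NI-\mathcal L)\big)$. Its diagonal entries, and its entries along a spanning tree, are thus at least $\eta=e^{-NT}\min\{1,\tau\}$.

Among $N^2$ consecutive windows, some node is the root $N$ times. Each such window enlarges the set reached from that node, until all nodes are reached. The product therefore has a column whose entries are all at least $\eta^{N^2}$. One may take $\rho=1-\eta^{N^2}$. ∎

### B. Proof of Lemma 2

The following facts are due to Artstein [12]. Consider the functions $f(t,g)$, measurable in $t$, that have prescribed bounds and Lipschitz constants on each ball. Define convergence as convergence of $\int_0^tf(s,g)\,ds$ for all $t$ and $g$. This space is compact and metrizable, and the time shift is continuous. If right-hand sides and initial data converge, then solutions converge uniformly on compact subintervals of the domain of the limiting solution.

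Use locally uniform convergence for $\nu$. The limits of $(f,\nu)$ under shifts tending to infinity form a nonempty compact invariant set. Choose $(\bar f,\bar\nu)$ in a minimal subset of it. By Birkhoff's recurrence theorem, its shifts return to each of its neighborhoods with bounded gaps. The identity (4) passes to the limit for almost every $t$, because $\nu$ converges uniformly on compact intervals and $f(\cdot,g)$ converges weakly.

(a) Let the shifts by $s_m\to\infty$ converge to $(\bar f,\bar\nu)$, and let $\lambda$ be a simple signal. Put $s_0=0$. Pass to a subsequence whose gaps tend to infinity and are all much longer than the window and dwell time of $\lambda$.

Define a new signal as $\lambda(\cdot-s_m)$ on $[s_m,s_{m+1})$. If the last constant piece in such an interval is shorter than the dwell time, absorb it into its predecessor. The new signal is simple, with a larger window.

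Apply (2) to this one signal at the initial times $s_m$, and pass to the limit. The limiting solutions under $\lambda$ inherit the bound, up to constant factors, for as long as they exist. Their relative poses are therefore bounded, and so are their velocities. Hence they are forward complete, and (a) follows. A signal that is empty before $t_1$ and has one constant link afterwards shows that every $P_{t_1t_2}$ is defined everywhere.

(b) This follows from recurrence and continuous dependence.

(c) By the Lipschitz bounds, almost every $t>0$ is a Lebesgue point of $\bar f(\cdot,g)$ for all $g$ at once, and satisfies (4). Every pursuit path defined near such a time satisfies (3) there. At all other times, set $\bar f(t,\cdot)=0$. This changes no solution. ∎

### C. Proof of Lemma 3

Choose $t_0$ with $\nu(t_0)\in U$. By Lemma 2(b) and the Lipschitz continuity of $\nu$, there are infinitely many intervals of one fixed length on which $\nu\in U$, separated by gaps that are bounded above and below. Activate the link $1\to2$ exactly on these intervals. This signal is simple.

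Start robot 1 at $y$ and robot 2 in $Z$. Robot 2 stays in $Z$, and it converges to $y$ by Lemma 2(a). ∎

### D. Proof of Lemma 4

*Filling.* We first find $C$, independent of $r$, and a finite set $S=\{s_1,\dots,s_M\}\subset B_L(r+C)$ of diameter greater than $2$, such that

$$y_i\in L,\ \ |y_i-s_i|\le1\ \ (1\le i\le M)\quad\Longrightarrow\quad B_L(r)\subset\operatorname{co}\{y_1,\dots,y_M\}. \tag{14}$$

Put $\Gamma_u(x,y)=P_{0,u/(1-u)}(x,y)$ for $0\le u<1$, and $\Gamma_1(x,y)=y$. By Lemma 2(a), $\Gamma$ is continuous. Moreover, $|\Gamma_u(x,y)-y|\le\beta(|x-y|)$ for a nondecreasing function $\beta$.

Triangulate $L$ by simplices of diameter at most $1$. Suppose a map $\phi$ sends each vertex of a finite subcomplex to a point within distance $1$ of it. Extend $\phi$ by induction on the dimension. To do so, regard each simplex as a cone over its boundary, send the apex to the image of one of its vertices, and send the rays to the paths $\Gamma$.

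The image of $\phi$ lies in the hull of the vertex images. On the $d$-skeleton, $|\phi(x)-x|\le c_d$, where $c_0=1$ and $c_{d+1}=\beta(c_d+2)+2\geq c_d$.

Take the subcomplex formed by the simplices that meet $B_L(r+c_3)$. Let $S$ be its vertex set, and let $C=c_3+1$. For $p\in B_L(r)$, the map $x\mapsto p+x-\phi(x)$ sends the ball $p+B_L(c_3)$ into itself. A Brouwer fixed point satisfies $\phi(x)=p$. This proves (14).

*Rebuilding the configuration.* Suppose the lemma fails for $r$ and $a$. By (14), for each $(y_i)$ as there, finitely many pursuits produce points at distance less than $1$ from $as_1,\dots,as_M$. The same pursuits work for nearby $(y_i)$. By compactness, at most $M'$ pursuits are ever needed.

Take $N=2M+M'$ robots, put $s_i=s_1$ for $i>M$, and let

$$X=\{x\in L^N:|x_i-s_i|\le1\text{ for all }i\}.$$

Let $X^\circ$ be the corresponding set with strict inequalities. A *move* replaces one $x_i$ by $P_{t_1t_2}(x_i,x_j)$, where $j\ne i$ and $t_1<t_2$. A *jump* replaces $x_i$ by $x_j$.

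Every $x\in X$ can be taken into $aX^\circ$ as follows.

1. With the first $M$ robots at rest, the next $M'$ robots carry out the required pursuits, each by one jump and one move.
2. The last $M$ robots jump to the points found near $as_1,\dots,as_M$.
3. The first $M$ robots jump to those robots.
4. All remaining robots jump to robot 1.

By Lemma 2(a), a jump is a locally uniform limit of moves. Hence a finite list of moves also takes $x$ into $aX^\circ$. Append one very short move for every ordered pair of robots. The resulting list works on a compact neighborhood of $x$ in $X$, so finitely many lists serve all of $X$.

By uniform continuity, there is $\varepsilon>0$ such that these lists still work, and keep all poses in $B(1/\varepsilon)$, when each move has an error below $\varepsilon$. By Lemma 2(b), each move can be executed with this accuracy by activating one link after a bounded wait. The waits can be taken to be at least one time unit.

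Start in $X$ and repeat this procedure, using left invariance. After $m$ lists, the state lies in $a^mX$. The resulting signal has a dwell time and at most one link at each instant. Every sufficiently long window contains a whole list, and hence every link for a time bounded below. The signal is therefore simple.

On $a^mX$, the disagreement is at least $\operatorname{diam}S-2>0$. This contradicts Lemma 2(a).

For the last assertion of the lemma, distance functions are $1$-Lipschitz. Their pointwise convergence to zero on a ball is therefore uniform. ∎

### E. Proof of Lemma 5

If $L=\Pi$, Lemma 2(c) shows that (3) restricts to $\Pi$. Suppose $n^{\mathsf T}Q(x)f(t,x^{-1}y)<0$ for some $t$ and some $y\in K$.

By Lemma 2(c), the pursuit of $y$ that passes through $x$ at time $t$ lies in the interior of the ball at a slightly earlier time $t'$. The flow map $P_{t't}(\cdot,y)$ is open on $L$ and maps the ball into $K$. Hence $x\in\operatorname{int}_LK$, a contradiction. ∎

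### F. Proof of Lemma 6

Let $A=G\setminus\operatorname{int}K$. Bony's theorem, in the form given in [16], states that a closed set $A$ is forward invariant under a locally Lipschitz field $F$ under the following condition: $n^{\mathsf T}F(x)\le0$ whenever an open ball disjoint from $A$ has $x\in A$ on its boundary, with inner normal $n$.

Suppose $Y\ne0$ satisfies $p^{\mathsf T}Y\ge0$ for every normal $p$. Then $A$ is invariant under $F(x)=-Q(x)Y$. Since $K$ is compact, $\exp(sY)\in A$ for large $s$. It follows that $0\in A$, which is false. Thus the normals positively span $\mathbb R^3$.

It remains to show that a normal $p_0$ parallel to $\nu_0$ is a limit of normals different from $p_0$.

Write $\nu_0=\nu_a$ for some $a\in G$. Consider the loop starting at $0$ that is given, for $0\le s\le2\pi$, by

$$\theta=\varepsilon\sin s,\qquad \dot z=(\varepsilon\sin s,\ \ \varepsilon\sin s\tan\theta-\eta),$$

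where $\eta>0$ is the mean of $\varepsilon\sin s\tan\theta$. Its lateral body velocity is $-\eta\cos\theta<0$. Conjugate this loop by $a$, and reverse it if necessary. The result is an arbitrarily small loop $c$, based at $0$, whose body velocity $\xi$ satisfies $p_0^{\mathsf T}\xi(s)>0$ for all $s$.

Let $p_0$ arise from a ball $E'\subset K$ and a point $x_0\in A$. Let $E\subset E'$ be the ball of half the radius that is tangent at $x_0$, so that $E\cap A=\{x_0\}$. Since $p_0^{\mathsf T}\xi(0)>0$, one has $Ec(s)\subset\operatorname{int}E'$ for small $s>0$. On the other hand, $Ec(2\pi)=E$ meets $A$.

Let $s_*>0$ be the first value for which $Ec(s)$ meets $A$, and let $x$ be a point of contact. The set $Ec(s_*)$ lies in $K$ and has a smooth boundary. It therefore defines a normal $p$ of $K$ at $x$.

The curve $s\mapsto xc(s)^{-1}c(s_*)$ lies outside $Ec(s_*)$ for $0<s<s_*$. It reaches $x$ with body velocity $-\xi(s_*)$. Hence $p^{\mathsf T}\xi(s_*)\le0$, so $p\ne p_0$. As $\varepsilon\to0$, we have $x\to x_0$ and $p\to p_0$. ∎
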